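# Model-Based or Model-Free? The Price of Adaptivity in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a batch reinforcement learner that holds a model with unknown error $\varepsilon$ and an action-value function with unknown Bellman error $\beta$. Planning in the model loses $O(\varepsilon)$, and acting greedily loses $O(\beta)$. Farahmand and Szepesvári suggested choosing between the two approaches adaptively. We show that no procedure can match the better guarantee, and we determine what can be achieved instead. We assume $n$ independent transitions, a fixed discount factor $\gamma$, and a known concentrability bound $C\ge6$. Guarantees are uniform over state spaces, and constants depend on $\gamma$ and $C$. The best bound of the form $\omega(\min\{\varepsilon,\beta\})+o(1)$, with $\omega$ nondecreasing and $\omega(0)=0$, has

$$\omega(b)\asymp \frac{\exp\big(-2\sqrt{\ln(1/\gamma)\ln(1/b)}\big)}{\sqrt{\ln(1/b)}}\qquad(b\to0).$$

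The best factor in front of $\min\{\varepsilon,\beta\}+n^{-1/2}$ is $n^{1/6-o(1)}$, and we find it up to a constant. The lower bounds use data that over-represent hard-to-reach states, and we prove that this feature is necessary.

**Key words** Reinforcement learning, model selection, adaptivity, offline learning, model validation, lower bounds

## 1 Introduction

There are two common ways to turn a batch of transitions into a policy. One fits an action-value function and acts greedily. The other fits a model of the environment and plans in it. If the data cover the reachable states, the loss of the first policy is at most a constant times the Bellman error $\beta$. The loss of the second is at most a constant times the model error $\varepsilon$. Which error is smaller depends on the problem, and neither is observed.

Farahmand and Szepesvári (2011) analyze both approaches. Their BErMin procedure selects among action-value functions almost as well as an oracle, provided that each Bellman backup is estimated with a certified error. In Section 6 of the manuscript version they also bound the loss of choosing a policy in a learned model. They observe that this bound does not tell the user which approach to follow, and they suggest developing an adaptive procedure for that decision. Such a procedure should have loss of order $\min\{\varepsilon,\beta\}$, plus a term that vanishes with the sample size. We ask whether one exists.

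Later work treats neighbouring questions. Foster et al. (2022) show that, under concentrability, a learner given two value functions may suffer constant loss even if one of them is exact. A model makes many more testable predictions than a value function, and we shall see that their conclusion fails in our problem. Lee et al. (2022b) obtain oracle inequalities for nested classes of value functions, in terms of exact or global completeness. The impossibility result of Lee et al. (2022a) concerns adaptation to class-dependent coverage, whereas our two candidates share one coverage constant. The tournaments of Xie and Jiang (2021), Liu et al. (2025) and van der Laan et al. (2026) need stronger coverage, conditioning or coercivity assumptions, or estimates of occupancy ratios. To our knowledge, the best achievable loss for one model and one value function has not been determined.

### 1.1 Results

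The answer is expressed through the functions

$$\Psi(\lambda)=\frac{\exp\big(-2\sqrt{\ln(1/\gamma)\ln\lambda}\big)}{\sqrt{1+\ln\lambda}},\qquad G(\lambda)=\lambda\Psi(\lambda)\qquad(\lambda\ge1).$$

The function $\Psi$ tends to zero more slowly than any power of $\lambda$. For a tolerance $\eta\ge0$ and for $\beta>0$, let

$$\lambda_\eta(\beta)=\max\big\{1,\min\{\beta/\eta,\,1/\beta\}\big\},\qquad F_\eta(\beta)=\beta\,G(\lambda_\eta(\beta)),$$

with $\beta/0=\infty$ and $F_\eta(0)=0$. Thus, for $0<\eta\le1$,

$$F_\eta(\beta)=\begin{cases}\beta,&\beta\le\eta,\\ (\beta^2/\eta)\,\Psi(\beta/\eta),&\eta\le\beta\le\sqrt\eta,\\ \Psi(1/\beta),&\sqrt\eta\le\beta\le1.\end{cases}$$

Suppose that the transitions are independent and that a concentrability bound is known. For any $\eta$ above a constant times $n^{-1/2}$, we give a procedure whose loss is at most a constant times

$$\min\{\varepsilon+\eta,\ F_\eta(\beta)\}$$

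(Theorem 2). In particular, the parametric rate is attained if either candidate is exact.

This bound cannot be improved. A procedure that loses at most $\eta$ when the model is exact must lose a constant times $F_\eta(\beta)$ on some problem with Bellman error at most $\beta$ (Theorem 3). This holds for every sample size, with two actions and concentrability 6. It holds even if the Bellman backup of the value function is given to the learner exactly.

Together the two theorems give the optimal modulus and the factor $n^{1/6-o(1)}$ of the abstract (Corollaries 1 and 2). Our procedure combines the two policies state by state. A procedure that only decides between them pays a factor of at least $n^{1/4-o(1)}$ (Proposition 1). If the distribution of the sampled states is dominated by a known multiple of some policy's occupancy measure, adaptivity costs only a constant (Proposition 2).

Sections 2 and 3 set up the problem. Section 4 describes the procedure, Section 5 contains the main proofs, and Section 6 discusses the assumptions.

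## 2 Background

### 2.1 Markov Decision Processes

An MDP $M$ has a countable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $P$, and rewards in $[-1,1]$ with mean $r(x,a)$. The discount factor $\gamma\in(0,1)$ and the initial distribution $\rho$ are known. Put

$$H=\frac1{1-\gamma},\qquad B=2H,\qquad \ell=\ln\frac1\gamma .$$

We write $\mu[f]$ for the integral of $f$ under $\mu$, and $(PV)(x,a)=\sum_yP(y|x,a)V(y)$. The Bellman optimality operator is $T^*Q=r+\gamma P\max_aQ(\cdot,a)$, and its fixed point is $Q^*$. A greedy policy for $Q$, with a fixed rule for ties, is denoted by $\pi_Q$. The *gap* of an action is

$$\Delta_Q(x,a)=\max_{a'}Q(x,a')-Q(x,a).$$

Policies may be randomized and history dependent. The expected discounted return of $\pi$ from $\rho$ is $J(\pi)$, and its *loss* is $\mathcal L(\pi)=\sup_{\pi'}J(\pi')-J(\pi)$. Its occupancy measure is

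$$d^\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(X_t=x,A_t=a),$$

and the same symbol denotes the state marginal.

We use two immediate consequences of this definition. If $\tau$ is the hitting time of $S\subset\mathcal X$, then

$$d^\pi(S)\le\mathbb E^\pi[\gamma^\tau].\tag{1}$$

For bounded $V:\mathcal X\to\mathbb R$, telescoping gives

$$\rho[V]=H\,d^\pi[V-\gamma PV].\tag{2}$$

### 2.2 Offline Data and Coverage

The data $\mathcal D_n=\{(X_i,A_i,R_i,Y_i)\}_{i\le n}$ consist of independent transitions of $M$ with $(X_i,A_i)\sim\nu$. The distribution $\nu$ is unknown, and $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm.

**Definition 1 (Concentrability)** *The triple $(M,\rho,\nu)$ has concentrability $C$ if $d^\pi\le C\nu$ for every policy $\pi$.*

In this case $C\ge1$ and $d^\pi[|f|]\le\sqrt C\|f\|_\nu$ for all $f$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\gamma$ and $C$.

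## 3 Problem Definition

The learner receives $\mathcal D_n$, a function $Q:\mathcal X\times\mathcal A\to[-H,H]$, and a model $\hat M$. The model is an MDP on the same spaces, with kernel $\hat P$ and mean reward $\hat r$. Its Bellman optimality operator is $T^*_{\hat M}$, the fixed point of this operator is $\hat Q$, and $\pi_{\hat M}=\pi_{\hat Q}$. The errors of the two candidates are

$$\beta=\|Q-T^*Q\|_\nu,\qquad\varepsilon=\|\mathrm{err}\|_\nu,$$

where

$$\mathrm{err}(x,a)=|r(x,a)-\hat r(x,a)|+\sup_{S\subset\mathcal X}|P(S|x,a)-\hat P(S|x,a)|.$$

If $V$ takes values in an interval of length $v$, then $|PV-\hat PV|\le v\cdot\mathrm{err}$. Hence

$$\|T^*Q-T^*_{\hat M}Q\|_\nu\le B\varepsilon,\qquad\|\hat Q-T^*\hat Q\|_\nu\le B\varepsilon.\tag{3}$$

Under concentrability, Lemma 1 of Appendix A now gives

$$\mathcal L(\pi_Q)\lesssim\beta,\qquad\mathcal L(\pi_{\hat M})\lesssim\varepsilon.\tag{4}$$

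A *procedure* is any possibly randomized map from the learner's inputs to a policy. Its goal is to approach the better of the two bounds in (4), with a guarantee that does not depend on the size of $\mathcal X$.

*Remark 1* As in Farahmand and Szepesvári (2011), the candidates are treated as fixed. They may be trained on separate data, and each may already be the winner of a selection among candidates of its own kind.

## 4 Algorithm

The model predicts that $T^*Q-Q$ equals $W=T^*_{\hat M}Q-Q$. If this prediction is negligible, or if the data contradict it, we can safely use $\pi_Q$.

The difficult case arises when the data confirm a residual of size $w\approx\|W\|_\nu$. It is tempting to switch to $\pi_{\hat M}$ at this point. However, a model can be right about the defect of $Q$ and still recommend a policy that loses far more than $w$. We therefore limit how far the model may overrule $Q$. Let

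$$g(x)=\Delta_Q(x,\pi_{\hat M}(x))\in[0,B].$$

For a threshold $\theta>0$, define

$$\pi_\theta(x)=\begin{cases}\pi_{\hat M}(x),&g(x)\le\theta,\\ \pi_Q(x),&g(x)>\theta,\end{cases}\qquad g_\theta=g\,\mathbb 1\{g\le\theta\}.$$

Thus $g_\theta(x)=\Delta_Q(x,\pi_\theta(x))$.

It remains to check that large gaps are rare along the true trajectories of $\pi_\theta$. The model's own forecast of the squared gaps is

$$u_\theta(x)=\mathbb E^{\pi_\theta}_{\hat M}\Big[\sum_{t\ge0}\gamma^tg_\theta(X_t)^2\,\Big|\,X_0=x\Big]\in[0,H\theta^2].$$

We require this forecast to be small at the start. We then test on the data how fast it grows, in relative terms, over one transition.

> **Algorithm 1** Splice$(Q,\hat M,\mathcal D_n,\eta,C)$
>
> 1. Split $\mathcal D_n$ into $\mathcal D'$ and $\mathcal D''$, each with at least $\lfloor n/2\rfloor$ points.
> 2. Let $w^2$ be the average of $W(X,A)^2$ over $\mathcal D'$. Let $m$ be the average over $\mathcal D'$ of $W(X,A)\,\big(R+\gamma\max_aQ(Y,a)-Q(X,A)\big)$.
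> 3. **if** $w\le\eta$ or $m<w^2/2$ **then return** $\pi_Q$.
> 4. $\lambda\leftarrow\min\{w/\eta,\ B/w\}$ and $\theta\leftarrow\lambda w$.
> 5. **while** $\rho[u_\theta]>45\,CH^3w^2$ **do** $\theta\leftarrow\theta/2$.
> 6. $U\leftarrow1+u_\theta/w^2$. Let $\zeta$ be the average over $\mathcal D''$ of $\mathbb 1\{A=\pi_\theta(X)\}\min\{\gamma U(Y)/U(X),\ \lambda\}$.
> 7. **if** $\zeta>2$ **then return** $\pi_Q$ **else return** $\pi_\theta$.

Since $|W|\le B$, line 4 gives $\lambda\ge1$ and $\theta\le B$. The loop in line 5 stops at the latest when $\theta\le w$. We assume that planning and policy evaluation in the model are exact, and we do not study their computational cost.

*Remark 2* Line 3 compares two predictors of the same Bellman target, as in the test of Lee et al. (2022b). Model backups serve as such predictors in Liu et al. (2025). Limiting the departure from a baseline is a familiar device for untrusted advice (e.g., Li et al. 2023). The quantity averaged in line 6 has mean at most one under the model, so it is an e-value in the sense of Vovk and Wang (2021).

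## 5 Theoretical Analysis

We begin with a general result. It bounds how often a function becomes large along true trajectories, using only its relative growth on single transitions drawn from $\nu$.

**Theorem 1 (Transfer Theorem)** *Let $\pi$ be a deterministic stationary policy with $d^\pi\le C\nu$. Let $U:\mathcal X\to[1,\infty)$ and $\lambda\ge1$, and put*

$$\bar\zeta=\mathbb E\big[\mathbb 1\{A=\pi(X)\}\min\{\gamma U(Y)/U(X),\lambda\}\big],$$

*where $(X,A)\sim\nu$ and $Y\sim P(\cdot|X,A)$. Then, with $c$ depending only on $\gamma$,*

$$d^\pi(U\ge\lambda^2)\le c\,\big(\rho[U]+C\bar\zeta\big)\,\Psi(\lambda).$$

*Proof* All constants in this proof depend only on $\gamma$. For $\lambda\le e$ the claim follows from $\rho[U]\ge1$ and $\Psi(\lambda)\ge\Psi(e)$. Assume $\lambda>e$.

For $v\ge1$ define

$$s(v)=\sqrt{1+2\ell\ln v},\qquad\phi(v)=(s(v)-1)e^{s(v)}.$$

The function $\phi$ is increasing and $\phi(1)=0$. We claim that

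$$\gamma\phi(v')-\phi(v)\le\ell\,v'/v\qquad(v,v'\ge1).\tag{5}$$

Write $s=s(v)\ge1$ and $s(v')=s+\ell+\kappa$, where $\kappa\in\mathbb R$. Using $\gamma=e^{-\ell}$, then $1-e^{-\kappa}\le\kappa$, and then $1+y\le e^y$, we get

$$\begin{aligned}\gamma\phi(v')-\phi(v)&=e^{s+\kappa}\big[(s-1)(1-e^{-\kappa})+\ell+\kappa\big]\\&\le e^{s+\kappa}(\ell+s\kappa)\le\ell\exp(s+\kappa+s\kappa/\ell).\end{aligned}$$

On the other hand,

$$\ln\frac{v'}v=\frac{(s+\ell+\kappa)^2-s^2}{2\ell}=s+\kappa+\frac{s\kappa}\ell+\frac{\ell^2+\kappa^2}{2\ell}.$$

This proves (5). Taking $v=1$ also gives $\phi(v')\le\ell v'/\gamma$.

Let $\Phi=\phi(\lambda^2)$. We have $0\le s(\lambda^2)-2\sqrt{\ell\ln\lambda}\le1$. Since $\lambda>e$, we also have $s(\lambda^2)-1\asymp\sqrt{1+\ln\lambda}$. Hence $\Phi\asymp1/\Psi(\lambda)$, and $\Phi\lesssim\lambda$ by Lemma 3 of Appendix B.

Put $f(x)=\min\{\phi(U(x)),\Phi\}$. For all states $x$ and $y$,

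$$\gamma f(y)-f(x)\le\min\{\ell U(y)/U(x),\Phi\}\le c'\min\{\gamma U(y)/U(x),\lambda\}.$$

Indeed, the left side is nonpositive if $f(x)=\Phi$, and otherwise (5) applies.

Let $\tau$ be the first time at which $U(X_t)\ge\lambda^2$ along a trajectory of $\pi$. Telescoping $\gamma^tf(X_t)$ up to time $\tau$ gives

$$\gamma^\tau\Phi\le f(X_0)+c'\sum_{t\ge0}\gamma^t\min\{\gamma U(X_{t+1})/U(X_t),\lambda\}.$$

This also holds when $\tau=\infty$. Taking expectations and using $d^\pi\le C\nu$, we obtain

$$\Phi\,\mathbb E^\pi[\gamma^\tau]\le(\ell/\gamma)\rho[U]+c'HC\bar\zeta.$$

The result follows from (1). □

### 5.1 Proof of the Main Results

**Assumption 1** *The following hold:*

1. *The transitions in $\mathcal D_n$ are independent, as in Section 2.2.*
2. *The triple $(M,\rho,\nu)$ has concentrability $C$, and the learner knows this bound.*
3. *The candidates $Q$ and $\hat M$ are fixed, $|Q|\le H$, and the rewards of $M$ and $\hat M$ lie in $[-1,1]$.*

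**Theorem 2 (Upper Bound)** *Let Assumption 1 hold. Let $n\ge2$, $0<\delta<1$ and $\eta\ge400H\sqrt{\ln(6/\delta)/n}$. With probability at least $1-\delta$, the policy $\pi$ returned by Splice satisfies*

$$\mathcal L(\pi)\le c\,\min\{\varepsilon+\eta,\ F_\eta(\beta)\},$$

*where $c$ depends only on $\gamma$ and $C$.*

*Proof* **Step 1: concentration.** We use Bernstein's inequality in the following form (see Boucheron et al. 2013). The average of $k$ independent copies of a variable $Z$ with $|Z|\le v$ is within

$$2\sqrt{x\,\mathbb E[Z^2]/k}+2vx/k$$

of its mean, with probability at least $1-2e^{-x}$. Take $x=\ln(6/\delta)$ and $\xi^2=3x/n$. Then $x/k\le\xi^2$ for both halves of the data, and $B\xi\le\eta/100$.

Let $\bar w=\|W\|_\nu$ and $\bar m=\nu[W(T^*Q-Q)]$. Both summands in line 2 are bounded in absolute value by $B|W|\le B^2$. Hence, with probability at least $1-2\delta/3$,

$$\max\{|w^2-\bar w^2|,\,|m-\bar m|\}\le2B\xi\bar w+2B^2\xi^2\le\frac{\bar w^2+\eta^2}{50}.\tag{6}$$

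If line 6 is reached, let $\bar\zeta=\mathbb E[\zeta\,|\,\mathcal D']$. In that case $1\le\lambda\le B/\eta\le1/(100\xi)$, so $\lambda\xi^2\le10^{-4}$. The summands lie in $[0,\lambda]$. Thus, with conditional probability at least $1-\delta/3$,

$$|\zeta-\bar\zeta|\le2\xi\sqrt{\lambda\bar\zeta}+2\lambda\xi^2\le(\bar\zeta+1)/50.\tag{7}$$

From now on assume (6) and, when line 6 is reached, (7).

Inequality (6) gives $\bar w^2\le\frac{51}{49}\max\{w,\eta\}^2$. Together with (3), this yields

$$\beta\le\bar w+B\varepsilon\le1.1\max\{w,\eta\}+B\varepsilon.\tag{8}$$

If $w>\eta$, it also yields

$$0.95w^2\le\bar w^2,\qquad\bar w\le1.1w,\qquad|m-\bar m|\le w^2/20.\tag{9}$$

**Step 2: the procedure falls back on $\pi_Q$.** When $w>\eta$, call the model *accurate* if $B\varepsilon\le w/4$. An accurate model passes both tests. For the first test, (3) and (9) give

$$\bar m=\bar w^2+\nu[W(T^*Q-T^*_{\hat M}Q)]\ge\bar w^2-\bar wB\varepsilon\ge0.675w^2,$$

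so $m\ge w^2/2$.

For the second test, the Bellman equation of $u_\theta$ in the model is

$$u_\theta(x)=g_\theta(x)^2+\gamma(\hat Pu_\theta)(x,\pi_\theta(x)).\tag{10}$$

It implies $\gamma(\hat PU)(x,\pi_\theta(x))\le U(x)$. Replacing $\hat P$ by $P$ changes the mean of a $[0,\lambda]$-valued function by at most $\lambda\cdot\mathrm{err}$. Therefore

$$\bar\zeta\le1+\lambda\varepsilon\le1+B\varepsilon/w\le5/4,$$

and (7) gives $\zeta\le2$.

So the procedure falls back on $\pi_Q$ only if $w\le\eta$ or $w<4B\varepsilon$. In either case (8) gives $\beta\lesssim\varepsilon+\eta$. Also $\beta\lesssim F_\eta(\beta)$ by Lemma 3. The claim then follows from (4).

In the remaining steps the procedure passes both tests and returns $\pi_\theta$. Then $w>\eta$, and (9) gives $0.45w^2\le\bar m\le\bar w\beta\le1.1w\beta$. Using (7) as well, we have

$$w\le3\beta,\qquad\bar\zeta\le3.\tag{11}$$

**Step 3: the bound $\varepsilon+\eta$.** Define the functions of the state

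$$D=\max_a|Q-Q^*|,\qquad\hat D=\max_a|\hat Q-Q^*|,\qquad\hat g(x)=\Delta_{\hat Q}(x,\pi_Q(x)).$$

Adding the definitions of the two gaps gives

$$g+\hat g\le2\max_a|Q-\hat Q|\le2D+2\hat D.\tag{12}$$

Consequently

$$\Delta_{\hat Q}(\cdot,\pi_\theta(\cdot))=\hat g\,\mathbb 1\{g>\theta\}\le2\hat D+(2D-\theta)_+\le2\hat D+\min\{2D,\ D^2/\theta\}.$$

Apply Lemma 1 to $\hat Q$, and Lemma 2 to both $Q$ and $\hat Q$. By (3),

$$\mathcal L(\pi_\theta)\lesssim\varepsilon+\min\{\beta,\ \beta^2/\theta\}.\tag{13}$$

If the model is not accurate, then $\beta\lesssim\varepsilon$ by (8), and (13) suffices. Suppose it is accurate. Then $\beta+B\varepsilon\le1.6w$. By (12) and Lemma 2, every policy $\pi$ satisfies

$$d^\pi[g^2]\le16CH^2(\beta+B\varepsilon)^2\le41CH^2w^2.\tag{14}$$

There are three cases.

- If $\theta$ was never halved and $\theta=B$, then $\pi_\theta=\pi_{\hat M}$, and (4) applies.
- If $\theta$ was never halved and $\theta=w^2/\eta$, then $\beta^2/\theta\lesssim\eta$, and (13) applies.
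- Otherwise the loop rejected the threshold $2\theta$. Put $\pi=\pi_{2\theta}$. By (2), (10) and (14),
$$\begin{aligned}45CH^3w^2<\rho[u_{2\theta}]&=H\,d^\pi\big[g_{2\theta}^2+\gamma(\hat P-P)u_{2\theta}\big]\\&\le41CH^3w^2+4H^2\theta^2\sqrt C\,\varepsilon.\end{aligned}$$
Hence $w^2\le\theta^2\varepsilon$. So $\beta^2/\theta\lesssim\theta\varepsilon\le B\varepsilon$, and (13) applies.

**Step 4: the bound $F_\eta(\beta)$.** Line 5 ensures $\rho[U]\le1+45CH^3$, and (10) gives $U\ge g_\theta^2/w^2$. Lowering the truncation level in the definition of $\bar\zeta$ can only decrease it. Theorem 1 and (11) therefore give

$$d^{\pi_\theta}(g_\theta\ge sw)\le d^{\pi_\theta}(U\ge s^2)\lesssim\Psi(s)\qquad(1\le s\le\lambda).$$

Since $g_\theta\le\theta\le\lambda w$, Lemma 3 yields

$$d^{\pi_\theta}[g_\theta]\lesssim w\Big(1+\int_1^\lambda\Psi(s)\,ds\Big)\lesssim wG(\lambda).$$

Lemma 1, applied to $Q$, now gives $\mathcal L(\pi_\theta)\lesssim\beta+wG(\lambda)$.

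Let $\lambda'=\lambda_\eta(\beta)$. If $\lambda\le\lambda'$, then $wG(\lambda)\lesssim\beta G(\lambda')$ by (11) and Lemma 3. If $\lambda>\lambda'$, then $\Psi(\lambda)\le\Psi(\lambda')$ and

$$w\lambda=\min\{w^2/\eta,B\}\lesssim\min\{\beta^2/\eta,1\}\le\beta\lambda'.$$

In both cases $\mathcal L(\pi_\theta)\lesssim\beta G(\lambda')=F_\eta(\beta)$. □

The next theorem shows that every factor in $F_\eta$ is needed. The idea is that concentrability allows the true process to occupy only a fraction $\gamma^t$ of the sampled states of step $t$. A model that averages over those states predicts single transitions correctly as far as the data can tell. Yet after $L$ steps it underestimates a probability by a factor of about $\gamma^{L^2/2}$, while the discount has only reached $\gamma^L$.

**Theorem 3 (Lower Bound)** *For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $n\ge1$, $\eta\ge0$ and $0<b\le1$. There exist a finite family of finite two-action MDPs, a member $\hat M$ of the family, and $Q,\rho,\nu$ such that:*

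*(A) Every member satisfies Assumption 1 with $C=6$ and has $\beta\le b$. The reward function and the function $T^*Q$ are the same for all members.*

*(B) Suppose that a procedure, which may know the family and $\nu$, has loss at most $\eta$ with probability at least $3/4$ when $M=\hat M$. Then for some member its loss is at least $cF_\eta(b)$ with probability greater than $1/4$.*

*Proof* All constants depend only on $\gamma$. Put $\lambda=\lambda_\eta(b)$. In Steps 1–4 assume $\lambda\ge\lambda_0$, where $\lambda_0>1$ is a constant chosen in Step 4. Then $\lambda=\min\{b/\eta,1/b\}$.

**Step 1: the family.** The parameters are a reward $h\in(0,1]$, a depth $L\ge1$, and integers $1\le k_t\le\lceil\gamma^{-t}\rceil$ for $0\le t<L$. In particular $k_0=1$. Put

$$k_L=2,\qquad N=16(2n+L+1)^2,\qquad p=\frac1{L+1},\qquad q=\frac{p\gamma^L}{k_0\cdots k_{L-1}}.$$

For $0\le t\le L$, layer $t$ consists of the states $(t,i,j)$ with *column* $i\in\{1,\dots,N\}$ and *row* $j\in\{1,\dots,k_t\}$. There are two more states, $z$ and $\bot$. The actions are 0 and 1.

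A labelling $\sigma$ chooses a row $\sigma_t(i)$ in each column of each layer. The states $(t,i,\sigma_t(i))$ are called *marked*. The MDP $M_\sigma$ has the following transitions.

- From a marked state of layer $t<L$, either action leads to a uniformly chosen marked state of layer $t+1$.
- From an unmarked state of layer $L$, action 1 leads to $z$.
- All other transitions lead to $\bot$.

The kernel of $\hat M$ is the average of these kernels over a uniformly random $\sigma$. From layer $t<L$ it moves to a uniform state of layer $t+1$ with probability $1/k_t$. In layer $L$, action 1 leads to $z$ with probability $1/2$. All remaining probability goes to $\bot$. The family consists of $\hat M$ and all the $M_\sigma$.

Rewards are deterministic. Both actions pay $h$ at $z$, action 1 pays $-\gamma h/4$ in layer $L$, and everything else pays zero. Let $Q=r$ away from $z$, and $Q(z,\cdot)=0$.

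The distribution $\rho$ spreads mass $p$ uniformly over layer 0 and puts the rest on $\bot$. Under $\nu$ the action is uniform and independent of the state. The state marginal spreads mass $p/3$ uniformly over each layer, gives $q/3$ to $z$, and gives the rest, which is at least $1/3$, to $\bot$.

**Step 2: errors, coverage and losses.** We have $\max_aQ(\cdot,a)\equiv0$. So in every member $T^*Q=r$ and $\beta=h\sqrt{q/3}$.

Layer $t$ can be visited only at time $t$, and each of its state-action pairs has $\nu$-mass $p/(6Nk_t)$. In $M_\sigma$ only marked states and $\bot$ are reached. A marked state of layer $t$ is reached with probability $p/N$. Since $\gamma^tk_t\le1+\gamma$ for all $t\le L$, at such a state

$$d^\pi/\nu\le6(1-\gamma)\gamma^tk_t\le6.$$

In $\hat M$, each state of layer $t$ is reached with probability at most $p/(Nk_t)$, and $d^\pi(z)\le q$. In every member $\nu(\bot,a)\ge1/6$. Hence all members have concentrability 6.

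Actions matter only in layer $L$. For a given policy and member, let $\alpha$ be the conditional probability of playing action 1 there, given that layer $L$ is reached. Then

$$\mathcal L=\frac{q\gamma h}4(1-\alpha)\ \text{ in }\hat M,\qquad\mathcal L=\frac{p\gamma^{L+1}h}4\,\alpha\ \text{ in }M_\sigma.\tag{15}$$

**Step 3: indistinguishability.** Consider the data together with an independent path through layers $0,\dots,L$, conditioned on reaching layer $L$. The law of this path does not depend on the policy. We compare two experiments. The first uses $M_\sigma$ with $\sigma$ uniformly random, and the second uses $\hat M$.

Draw $2n+L+1$ independent uniform columns in advance. Each transition gets a source column and a destination column, which may go unused, and each state of the path gets one column. Independently of these, draw the action of each transition and the rest of its source: a layer and a row, or one of $z$ and $\bot$.

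In the first experiment, the data and the path are determined by these draws and by looking up one entry of $\sigma$ for each column used. The second experiment results if every lookup is instead answered by a fresh uniform row. When the drawn columns are distinct, all lookups concern different entries, so the two conditional laws coincide. The total variation distance between the experiments is therefore at most

$$\binom{2n+L+1}2\frac1N\le\frac1{32}.$$

The action that the returned policy plays in layer $L$ is the same randomized function of the data and the path in both experiments. Hence

$$\max_\sigma\mathbb E_{M_\sigma}[\alpha]\ge\mathbb E_{\hat M}[\alpha]-1/32.\tag{16}$$

**Step 4: the parameters.** Take

$$h=\frac{\gamma b\lambda}{16}\le1,\qquad L=\big\lceil2\sqrt{(\ln\lambda)/\ell}\,\big\rceil,\qquad q^*=\Big(\frac{16}{\gamma\lambda}\Big)^2.$$

Then $p\gamma^L\gtrsim\Psi(\lambda)\gtrsim\lambda^{-1/2}$, by Lemma 3. Choose $\lambda_0$ so large that $p\gamma^L>q^*$ whenever $\lambda\ge\lambda_0$.

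If $k_t=1$ for all $t<L$, then $q=p\gamma^L>q^*$. If every $k_t$ takes its largest allowed value, then

$$q\le\gamma^{L(L+1)/2}\le\lambda^{-2}\le q^*.$$

Increasing one $k_t$ by one divides $q$ by at most 2. So the $k_t$ can be chosen with $q^*/2<q\le q^*$.

With this choice $\beta\le h\sqrt{q^*}=b$, which completes (A). Moreover,

$$q\gamma h/4>2b/\lambda\ge2\eta.$$

By (15), a loss of at most $\eta$ in $\hat M$ forces $\alpha\ge1/2$. The hypothesis of (B) thus gives $\mathbb E_{\hat M}[\alpha]\ge3/8$. By (16), some $\sigma$ has $\mathbb E_{M_\sigma}[\alpha]\ge11/32$. Since $\alpha\le1$, it follows that

$$\mathbb P_{M_\sigma}(\alpha\ge1/16)\ge9/32>1/4.$$

On this event, (15) gives $\mathcal L\gtrsim p\gamma^Lh\gtrsim b\lambda\Psi(\lambda)=F_\eta(b)$.

**Step 5: the case $\lambda<\lambda_0$.** Now $F_\eta(b)\le\lambda_0b$, so a loss of order $b$ suffices. Use the states $1,\dots,32n,z,\bot$, with $\rho$ uniform on the numbered states. In $M_\sigma$, action $\sigma(i)\in\{0,1\}$ leads from $i$ to $z$, and all other transitions lead to $\bot$. The only nonzero reward is $b$, paid at $z$. Let $Q=0$, and let $\hat M$ be the average of the $M_\sigma$. Let $\nu$ have uniform actions and state marginal $(\rho+\delta_z+\delta_\bot)/3$. Then (A) holds.

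Let $\alpha$ be the probability that the first action differs from $\sigma(X_0)$. The loss in $M_\sigma$ is $\gamma b\alpha$. The initial state is absent from the data with probability at least $31/32$. Averaging over $\sigma$ therefore gives $\mathbb E[\alpha]\ge31/64\ge11/32$, and we conclude as in Step 4. □

*Remark 3* Hiding a random subset in a large, over-covered set of states is the device of Foster et al. (2022). Jia et al. (2024) exploit the fact that averaging over hidden states can distort occupancies multiplicatively across layers. Theorem 3 has the further requirement that the averaged MDP itself satisfy concentrability. The growing sizes $k_t$ are what make the construction match Theorem 1.

*Remark 4* The hypothesis of (B) concerns only an exact model. The lower bound therefore applies to every measure of model error that vanishes at $\hat M=M$, including that of Farahmand and Szepesvári (2011).

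### 5.2 Adaptivity

Multiplying $\eta$ by a constant changes $F_\eta$ by at most a constant factor (Lemma 3). Theorems 2 and 3 therefore match for all tolerances above a constant times $n^{-1/2}$. We now draw three consequences.

Fix $\gamma$ and $C\ge6$. We say that a procedure *guarantees* a bound if its loss satisfies that bound with probability at least $3/4$ on every problem that meets Assumption 1.

**Corollary 1 (Optimal Modulus)** *Let $\omega$ be nondecreasing with $\omega(0)=0$, and let $0\le\eta_n\to0$. If for every $n$ some procedure guarantees $\omega(\min\{\varepsilon,\beta\})+\eta_n$, then $\omega(b)\gtrsim\Psi(1/b)$ for $0<b\le1$. Conversely, Splice gives such a guarantee with $\omega(b)\asymp\Psi(\max\{1,1/b\})$ and $\eta_n\asymp n^{-1/2}$.*

*Proof* Fix $b$ and take $n$ with $\eta_n\le b^2$. Then $F_{\eta_n}(b)=\Psi(1/b)$, and Theorem 3 gives $c\Psi(1/b)\le\omega(b)+\eta_n$. Let $n\to\infty$.

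For the converse, use Theorem 2 with $\delta=1/4$ and the smallest allowed $\eta$. For $b\le1$, Lemma 3 shows that both $b$ and $F_\eta(b)$ are $\lesssim bG(1/b)=\Psi(1/b)$. For $b>1$, use $\mathcal L\le2H$. □

In particular, no bound $K\min\{\varepsilon,\beta\}^a+o(1)$ can be guaranteed, for any constants $K,a>0$.

Say that a procedure has *price* $\Lambda\ge1$ if it guarantees $\Lambda\,(\min\{\varepsilon,\beta\}+n^{-1/2})$. Let $\Lambda_n$ be the infimum of the attainable prices.

**Corollary 2 (Price of Adaptivity)** *As $n\to\infty$,*

$$\Lambda_n\asymp n^{1/6}\,\Psi(n^{1/6})^{2/3}.$$

*Proof* Denote the right side by $\Lambda^\circ$, and put

$$\eta=\Lambda^\circ n^{-1/2},\qquad\lambda=\eta^{-1/2}=n^{1/6}\Psi(n^{1/6})^{-1/3}.$$

We have $\ln\lambda-\ln n^{1/6}=O(\sqrt{\ln n})$, so the square roots of the two logarithms differ by $O(1)$. Hence $\Psi(\lambda)\asymp\Psi(n^{1/6})$ and $G(\lambda)\asymp\Lambda^\circ$.

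Since $\Lambda^\circ\to\infty$, this $\eta$ is allowed in Theorem 2 with $\delta=1/4$ for large $n$. For every $\beta>0$ we have $\lambda_\eta(\beta)\le\lambda$, so $F_\eta(\beta)\lesssim\Lambda^\circ\beta$. Also $\varepsilon+\eta\le\Lambda^\circ(\varepsilon+n^{-1/2})$. Thus $\Lambda_n\lesssim\Lambda^\circ$.

Conversely, a procedure with price $\Lambda\le\Lambda^\circ$ satisfies the hypothesis of Theorem 3(B) with this $\eta$. Take $b=\sqrt\eta$, which lies in $[n^{-1/2},1]$ for large $n$. Then $c\,bG(\lambda)\le2\Lambda b$, so $\Lambda\gtrsim\Lambda^\circ$. □

**Proposition 1** *A procedure that always returns $\pi_Q$ or $\pi_{\hat M}$ has price $\Lambda\gtrsim n^{1/4}\Psi(\sqrt n)^{1/2}$.*

*Proof* Put $b=5\Lambda/(\gamma\sqrt n)$. If $b>1/\lambda_0$, then $\Lambda\gtrsim\sqrt n$ and we are done. Otherwise take the family of Steps 1–4 in the proof of Theorem 3, with $\eta=0$. Thus $\lambda=1/b$ and $h=\gamma/16$.

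Add to every member a separate component with states $y,z',\bot'$. At $y$, action 1 pays $-\gamma b/2$ and leads to $z'$, which pays $b$. All other rewards in the component are zero, and all its other transitions lead to $\bot'$. Let $Q=r$ at $y$ and $\bot'$, and $Q=0$ at $z'$. Halve $\rho$ and $\nu$ on the old states. Put the other half of $\rho$ on $y$, and spread the other half of $\nu$ uniformly over the six new state-action pairs. Property (A) and the total variation bound of Step 3 are preserved.

In $\hat M$, the policy $\pi_Q$ loses at least $\gamma b/4>\Lambda/\sqrt n$. So the procedure returns $\pi_{\hat M}$ with probability at least $3/4$. It then does so with probability greater than $1/4$ in some $M_\sigma$. There $\pi_{\hat M}$ has $\alpha=1$, and its loss is $\gtrsim\Psi(1/b)$ by (15). Hence

$$\Psi(\sqrt n)\le\Psi(1/b)\lesssim\Lambda(b+n^{-1/2})\lesssim\Lambda^2/\sqrt n.\qquad\square$$

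## 6 Discussion

Theorem 3 does not conflict with the oracle inequality of BErMin. One could run BErMin on the two candidates $Q$ and $\hat Q$, but it would need a certified regression estimate of $T^*\hat Q$ as well as one of $T^*Q$. Our result shows that no other method can do without the certificate for $\hat Q$ in general, even when $T^*Q$ is known exactly.

The construction uses data that give substantial weight to states that policies rarely or never reach. The next result shows that some such feature is necessary.

**Proposition 2** *In the setting of Theorem 2, suppose also that the state marginal of $\nu$ is at most $Cd^{\pi_0}$ for some policy $\pi_0$, which need not be known. Then there is a procedure whose loss is $\lesssim\min\{\varepsilon+\eta,\beta\}$ with probability at least $1-\delta$.*

*Proof* Run lines 1–3 of Splice. Let $v$ be the average of $g(X)^2$ over $\mathcal D''$. Return $\pi_{\hat M}$ if $v\le45C^2H^2w^2$, and $\pi_Q$ otherwise. With probability at least $1-\delta$, both (6) and, by the same argument, $|v-\nu[g^2]|\le(\nu[g^2]+\eta^2)/50$ hold.

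If $w>\eta$ and the model is accurate, then (14) gives $\nu[g^2]\le Cd^{\pi_0}[g^2]\le41C^2H^2w^2$, so both tests are passed. Hence the procedure falls back on $\pi_Q$ only when $\beta\lesssim\varepsilon+\eta$, as in Step 2 of the proof of Theorem 2.

If both tests are passed, then $\nu[g^2]\lesssim w^2$, and $w\le3\beta$ as in (11). Lemma 1 gives $\mathcal L(\pi_{\hat M})\lesssim\beta$, and (4) gives $\mathcal L(\pi_{\hat M})\lesssim\varepsilon$. □

Mixing states from an arbitrary source into $\nu$, in a fixed proportion, changes the concentrability constant by only a bounded factor. Each approach then keeps a guarantee of the form (4). Theorem 3 and Proposition 2 show that the ability to choose between the approaches is more fragile, since it depends on the data not over-representing hard-to-reach states.

## 7 Conclusion

We studied the choice between a learned model and a learned action-value function, for independent transitions under a known concentrability bound. The tradeoff between the two guarantees is given by $F_\eta$, up to constants that depend on $\gamma$ and $C\ge6$. An exact candidate of either kind can be exploited at the parametric rate. For approximate candidates, the price of not knowing which is better is $n^{1/6-o(1)}$.

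Several questions remain. We have not optimized the dependence of the constants on $\gamma$ and $C$, and we do not know whether knowledge of $C$ can be dispensed with. Our lower bounds do not cover data from a single long trajectory, where consecutive transitions reveal more about the hidden states. The corresponding tradeoff for such data is left open.

## Appendix

This appendix collects the auxiliary results used above.

## A Error Propagation

Assume concentrability $C$. Let $Q'$ be any bounded action-value function, and put $\beta'=\|Q'-T^*Q'\|_\nu$. The first lemma is the standard telescoping bound (cf. Xie and Jiang 2020).

**Lemma 1** *Every policy $\pi$ satisfies $\mathcal L(\pi)\le H\,d^\pi[\Delta_{Q'}]+2H\sqrt C\beta'$.*

*Proof* Let $V=\max_aQ'(\cdot,a)$. Since $J(\pi)=Hd^\pi[r]$, identity (2) gives

$$J(\pi)-\rho[V]=H\,d^\pi[T^*Q'-Q'-\Delta_{Q'}].$$

Subtract this from the same identity for an optimal policy. Then use $\Delta_{Q'}\ge0$, and bound each of the two residual terms by $H\sqrt C\beta'$. □

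The usual $L^p$ propagation bounds use a second-order concentrability coefficient (Munos 2007). The next lemma needs only Definition 1. Its proof uses the classical truncation argument behind the Marcinkiewicz interpolation theorem.

**Lemma 2** *Let $D=\max_a|Q'-Q^*|$. Every policy $\pi$ satisfies $d^\pi[D^2]\le4CH^2\beta'^2$.*

*Proof* For bounded $f\ge0$, let $V_f$ be the optimal value function of $M$ with its reward replaced by $f$. Concentrability gives $\rho[V_f]\le HC\nu[f]$. Under any policy, $\gamma^tV_f(X_t)$ is a nonnegative supermartingale. Optional stopping and (1) therefore give

$$d^\pi(V_f\ge s)\le HC\nu[f]/s\qquad(s>0).$$

Let $\kappa=|Q'-T^*Q'|$. We have $D\le\max_a(\kappa+\gamma PD)$, and iterating this inequality gives $D\le V_\kappa$. For $f_s=(\kappa-s/H)_+$ we have $V_\kappa\le s+V_{f_s}$. Hence

$$d^\pi(D\ge2s)\le C\,\nu[(H\kappa-s)_+]/s.$$

Integrating,

$$d^\pi[D^2]=\int_0^\infty8s\,d^\pi(D\ge2s)\,ds\le8C\int_0^\infty\nu[(H\kappa-s)_+]\,ds=4CH^2\beta'^2.\qquad\square$$

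## B Properties of $\Psi$

**Lemma 3** *The function $\Psi$ is decreasing, $\Psi(1)=1$, and for $1\le s\le\lambda$,*

$$\Psi(s)\le\sqrt2\,\gamma^{-4}\sqrt{\lambda/s}\;\Psi(\lambda).$$

*Consequently, with constants that depend only on $\gamma$,*

$$\Psi(\lambda)\gtrsim\lambda^{-1/2},\qquad1\lesssim G(s)\lesssim G(\lambda)\le\frac\lambda sG(s),\qquad\int_1^\lambda\Psi(s)\,ds\lesssim G(\lambda).$$

*Proof* Monotonicity and the value at 1 are immediate. For $x,y\ge0$ we have $\sqrt{x+y}\le\sqrt x+\sqrt y$ and $1+x+y\le(1+x)(1+y)$. Hence $\Psi(\lambda)\ge\Psi(s)\Psi(\lambda/s)$. Also $2\sqrt{\ell x}\le x/4+4\ell$ and $1+x\le2e^{x/2}$, so $\Psi(e^x)\ge\gamma^4e^{-x/2}/\sqrt2$. Taking $e^x=\lambda/s$ proves the main inequality. The consequences follow from monotonicity and from this inequality, by setting $s=1$, multiplying by $s$, and integrating over $s$. □

## References

Boucheron, S., G. Lugosi, and P. Massart: 2013, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

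Farahmand, A.-m. and C. Szepesvári: 2011, 'Model Selection in Reinforcement Learning'. *Machine Learning* **85**(3), 299–332. Section numbers refer to the manuscript version.

Foster, D. J., A. Krishnamurthy, D. Simchi-Levi, and Y. Xu: 2022, 'Offline Reinforcement Learning: Fundamental Barriers for Value Function Approximation'. In: *Conference on Learning Theory*. arXiv:2111.10919.

Jia, Z., A. Rakhlin, A. Sekhari, and C.-Y. Wei: 2024, 'Offline Reinforcement Learning: Role of State Aggregation and Trajectory Data'. In: *Conference on Learning Theory*.

Lee, J. N., G. Tucker, O. Nachum, and B. Dai: 2022a, 'Model Selection in Batch Policy Optimization'. In: *International Conference on Machine Learning*. arXiv:2112.12320.

Lee, J. N., G. Tucker, O. Nachum, B. Dai, and E. Brunskill: 2022b, 'Oracle Inequalities for Model Selection in Offline Reinforcement Learning'. In: *Advances in Neural Information Processing Systems*. arXiv:2211.02016.

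Li, T., Y. Lin, S. Ren, and A. Wierman: 2023, 'Beyond Black-Box Advice: Learning-Augmented Algorithms for MDPs with Q-Value Predictions'. In: *Advances in Neural Information Processing Systems*.

Liu, P., L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang: 2025, 'Model Selection for Off-policy Evaluation: New Algorithms and Experimental Protocol'. In: *Advances in Neural Information Processing Systems*. arXiv:2502.08021.

Munos, R.: 2007, 'Performance Bounds in $L_p$-norm for Approximate Value Iteration'. *SIAM Journal on Control and Optimization* **46**(2), 541–561.

van der Laan, L., V. Syrgkanis, and N. Kallus: 2026, 'Model Selection for Off-Policy Evaluation via Bellman Tournaments'. arXiv:2610.35748.

Vovk, V. and R. Wang: 2021, 'E-values: Calibration, Combination and Applications'. *The Annals of Statistics* **49**(3), 1736–1754.

Xie, T. and N. Jiang: 2020, 'Q* Approximation Schemes for Batch Reinforcement Learning: A Theoretical Comparison'. In: *Conference on Uncertainty in Artificial Intelligence*.

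Xie, T. and N. Jiang: 2021, 'Batch Value-function Approximation with Only Realizability'. In: *International Conference on Machine Learning*. arXiv:2008.04990.
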